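# Sample Complexity of Transfer Learning without Regularity: A Metric Entropy Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal transport model of transfer learning, the target predictor is a pretrained model composed with an input transport map and a monotone output map. The known rates that improve with the smoothness $\alpha$ of the data rely on a smooth transport map. That map can be discontinuous when the source data are clustered, low-dimensional or discrete. We remove the smoothness requirement on the map. Suppose two marginals have $\mathcal C^\alpha$ log-densities, the first relative to volume and the second relative to an *arbitrary* fixed measure. We prove that their Kantorovich potentials have, up to logarithms, the metric entropy of a ball in $\mathcal C^{\alpha+2}$, although they need not be differentiable. This holds on finite unions of convex bodies and on every closed Riemannian manifold. As a consequence, for a $p$-Hölder pretrained model and $m$ labelled target samples in dimension $d$, the minimax squared error over the worst source is $m^{-2s/(2s+d)}+m^{-2/3}$ up to one logarithm, where $s=p+\alpha\min(p,1/2)$.

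## I. Introduction

Transfer learning adapts a model trained on a data-rich source task to a target task with few labels. The pretrained model is usually far from smooth, and the source distribution may be a union of clusters, a submanifold or a finite dataset. We ask how many target samples are needed when this geometry is left unrestricted.

**Transfer learning and sample complexity.** The benefit of a source task has been quantified under distributional drift [1] and under shared representations [2]. The authors of [3] propose the model
$$f_T=g\circ f_S\circ T,$$
where $f_S$ is pretrained, $T$ optimally transports target inputs to source inputs, and $g$ transports outputs. For $\mathcal C^\alpha$ input densities and $d\ge3$, they state the $L^2$ rate $m^{-(\alpha+1)/(2\alpha+d)}$. They conclude that smoothness of the data can replace smoothness of the model. Their proof invokes an estimator of [4] whose guarantee rests on smoothness of $T$, and it estimates $g$ as if the outputs were noiseless. The author of [5] treats a related noiseless model with unpaired data, again assuming smooth potentials.

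**Statistical optimal transport (OT).** Caffarelli's theory gives $\mathcal C^{\alpha+2}$ potentials for positive $\mathcal C^\alpha$ densities, with non-integer $\alpha$, on smooth uniformly convex domains [6]. Regularity of this kind underlies the sharp rates of [4], [7], [8]. It fails for non-convex supports [9] and on manifolds that violate the Ma–Trudinger–Wang condition [10]. In both cases the map can jump even for smooth densities. Partial regularity [11] gives smoothness off a null set, but no uniform bound on derivatives.

For discontinuous maps, the authors of [12] handle a fixed finite support. The authors of [13] obtain general rates, which do not improve with $\alpha$. Covering arguments without regularity use Bronshtein's entropy bound $\varepsilon^{-d/2}$ for convex functions [14], [15], which also ignores $\alpha$.

One can instead cover the marginals and apply a Wasserstein stability estimate. An estimate with Hölder exponent $\gamma$ then gives the maps effective $L^2$ smoothness $\gamma(\alpha+1)$. The sharp exponents are $1/4$ in $W_1$ for bounded densities (Mérigot; see [16]) and $1/3$ in $W_2$ for a fixed log-concave first marginal (see [17] and its references).

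**Our work.** We prove that Caffarelli's gain of two derivatives survives for covering numbers, whatever the geometry of the source (Theorem 3.2). Up to logarithms, the potentials have uniform entropy $\varepsilon^{-d/(\alpha+2)}$. The maps have effective $L^2$ smoothness $1+\alpha/2$, more than even $\gamma=1/2$ would give. Both exponents are optimal. We then determine the minimax rate of transfer learning with an arbitrary source (Theorems 4.1 and 4.3). To our knowledge, neither result was known, even for the quadratic cost on a cube.

The proof cuts the domain into convex cells on which a potential is nearly affine. Once its averages over these cells are recorded, it becomes much less sensitive to the marginals. A linear counterpart is known for elliptic equations with rough coefficients [18], [19]. The inequality used on each cell is a local form of the Prékopa-type arguments of [20], [21], which are extended to other costs and to manifolds in [22], [23]. The new step is to combine cells adapted to the potential with a truncation of the dual problem (Proposition 3.1).

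**Organization of the paper.** Section II sets up the model and proves four lemmas. Section III proves the entropy theorem. Section IV gives the upper and lower bounds on sample complexity.

**Notations.**

- $T_\#P$ is the image of $P$ under $T$, and $x_+=\max(x,0)$.
- $\mathbb E_D$ and $\operatorname{Var}_D$ refer to the uniform distribution on $D$. A convex body is a compact convex set with nonempty interior.
- The norm $\|\cdot\|_{\mathcal C^\alpha}$ controls the derivatives of orders $0,\dots,k$, where $k=\lceil\alpha\rceil-1$, and the $(\alpha-k)$-Hölder constant of those of order $k$. On a manifold it is computed in a fixed finite atlas.
- Constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the input spaces and on $\alpha,B,p$ below. They never depend on the source measure or the pretrained model.

## II. Problem Setting and Preliminary Analysis

Target inputs lie in $\mathcal X$ and source inputs in $\mathcal Z$. We treat two cases together.

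- **(E)** $\mathcal X\subset\mathbb R^d$ is a finite union of convex bodies, possibly disconnected, and $\mathcal Z$ is a closed ball containing it.
- **(R)** $\mathcal X=\mathcal Z$ is a smooth, compact, connected Riemannian manifold of dimension $d$ without boundary.

Let $\rho$ be the Euclidean or geodesic distance, and let $\mu$ be the normalized volume on $\mathcal X$. The transport cost is $\rho^2/2$. We observe $m$ independent copies of $(X,Y)$, where $X\sim P$ and $|Y|\le1$. The goal is to estimate $f_T(x)=\mathbb E(Y\mid X=x)$.

### A. Nonparametric Estimation in Direct Learning

If $f_T$ is only known to be $p$-Hölder, the optimal squared $L^2$ error has order $m^{-2p/(2p+d)}$ [24]. This is the benchmark for a learner without the pretrained model.

### B. Transfer Learning via Optimal Transport

**Assumption 2.1.** Fix $\alpha,B>0$ and $p\in(0,1]$. The learner is given a Borel probability measure $\nu$ on $\mathcal Z$ and a function $f_S:\mathcal Z\to[-1,1]$, and the following hold.

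1. The target and source input laws are $P=e^a\mu$ and $Q=e^b\nu$, for unknown functions $a,b$ on $\mathcal Z$ with $\|a\|_{\mathcal C^\alpha},\|b\|_{\mathcal C^\alpha}\le B$.
2. $|f_S(z)-f_S(z')|\le\rho(z,z')^p$ for all $z,z'$.
3. $f_T=g\circ f_S\circ T$, where $T$ is the optimal map from $P$ to $Q$, and $g:[-1,1]\to[-1,1]$ is an unknown nondecreasing $2$-Lipschitz function.

A nondecreasing function on the line is an optimal transport map, so item 3 is the model of [3]. Nothing is assumed about $\nu$. Define
$$\mathcal R_m(\nu,f_S)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f_T\|_{L^2(P)}^2,$$
with the supremum over all laws of $(X,Y)$ satisfying Assumption 2.1. Let $\mathcal R_m^\circ\le\mathcal R_m$ be the same risk when the source law is known exactly, that is, when $Q=\nu$.

We use three standard facts.

*Duality* [25], [26]. There are continuous functions $\varphi$ on $\mathcal X$ and $\psi$ on $\mathcal Z$ with
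$$\varphi(x)=\max_{z\in\mathcal Z}\{-\tfrac12\rho(x,z)^2-\psi(z)\}.\tag{2.1}$$
The optimal map $T$ is unique almost everywhere. For almost every $x$, the maximum is attained at $T(x)=\exp_x(\nabla\varphi(x))$, which in case (E) means $x+\nabla\varphi(x)$.

We normalize $\max\varphi=0$ and call $(P,Q,\varphi,\psi,T)$ a *solution*. The potentials need not be unique. They are uniformly bounded and uniformly Lipschitz, and any two solutions satisfy
$$\rho(T,\tilde T)\le C|\nabla\varphi-\nabla\tilde\varphi|\quad\text{a.e.}\tag{2.2}$$

*Semiconcavity* [27, Ch. 10]. There are finitely many convex bodies $K_i\subset\mathbb R^d$, smooth charts $\iota_i:K_i\to\mathcal X$ covering $\mathcal X$, and constants $A,L$ such that
$$\xi\mapsto A|\xi|^2-\tfrac12\rho(\iota_i\xi,z)^2\quad\text{is convex and $L$-Lipschitz on }K_i\tag{2.3}$$
for every $z$. In case (E), take the inclusions and $A=1/2$. We read functions on $\mathcal X$ in these charts without changing notation. Thus
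$$F(\xi)=A|\xi|^2+\varphi(\xi)$$
is convex and $L$-Lipschitz on each $K_i$. For every $\phi\ge0$,
$$\sum_i\int_{K_i}\phi\,d\xi\asymp\int\phi\,d\mu\asymp\int\phi\,dP.\tag{2.4}$$

*Entropy of Hölder balls* [28]. For $\tau\in(0,1]$, the ball of radius $B$ in $\mathcal C^\alpha(\mathcal Z)$ can be partitioned into at most $\exp(C\tau^{-d/\alpha})$ sets of uniform diameter at most $\tau$. The admissible functions $g$ have a uniform $\tau$-net of size at most $\exp(C/\tau)$.

### C. Estimates on Potentials

The first lemma is the classical polyhedral approximation of [29].

**Lemma 2.2.** *For each $i$ and $t\in(0,1]$, there is a list of at most $\exp(Ct^{-d/2}\log(e/t))$ functions on $K_i$, each a maximum of at most $Ct^{-d/2}$ affine functions, such that every $F$ as above is uniformly within $t$ of one of them.*

*Proof.* Extend $F$ to a convex $L$-Lipschitz function on $\mathbb R^d$. Among pairs $(\xi,v)$ with $\xi\in K_i$ and $v\in\partial F(\xi)$, take a maximal family $(\xi_j,v_j)$ whose sums $\xi_j+v_j$ are $\sqrt t$-separated. It has at most $Ct^{-d/2}$ members.

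Put $\ell_j(\xi)=F(\xi_j)+v_j\cdot(\xi-\xi_j)$. For any pair $(\xi,v)$, maximality gives a $j$ with
$$0\le F(\xi)-\ell_j(\xi)\le(v-v_j)\cdot(\xi-\xi_j)\le\tfrac14|\xi+v-\xi_j-v_j|^2\le t/4.$$
The coefficients of the $\ell_j$ are bounded by $C$. Rounding them to a grid of mesh $ct$ changes $\max_j\ell_j$ by at most $t/2$. Counting the rounded coefficients gives the size of the list. ∎

Now take two solutions, the second marked by tildes. Call them *$\tau$-close* if
$$e^{-\tau}P\le\tilde P\le e^\tau P,\qquad e^{-\tau}Q\le\tilde Q\le e^\tau Q.$$
Set $u=\tilde\varphi-\varphi$, $w=\psi-\tilde\psi$ and $M=\|u\|_\infty$. For $r\in\mathbb R$, define
$$u_r=(u-r)_+,\qquad w_r=(w-r)_+,\qquad\Gamma_r=u_r-w_r\circ T.$$
Since $-\psi+w_r=\max(-\psi,-\tilde\psi-r)$, formula (2.1) gives
$$\max_z\{-\tfrac12\rho(x,z)^2-\psi(z)+w_r(z)\}=\max\{\varphi(x),\tilde\varphi(x)-r\}=\varphi(x)+u_r(x).\tag{2.5}$$
So the truncated pair $(\varphi+u_r,\psi-w_r)$ is dual feasible, and $\Gamma_r$ is its slack along $T$.

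**Lemma 2.3.** *We have $\Gamma_r\ge0$ almost everywhere. If the solutions are $\tau$-close, then for every $r$,*
$$\int\Gamma_r\,dP\le2\tau\int u_r\,dP.$$

*Proof.* Almost everywhere,
$$\varphi(x)+\psi(Tx)=-\tfrac12\rho(x,Tx)^2\le\tilde\varphi(x)+\tilde\psi(Tx).$$
Hence $w\circ T\le u$ and $\Gamma_r\ge0$. Exchanging the two solutions gives $u\le w\circ\tilde T$. Therefore
$$\int w_r\,dQ\ge e^{-\tau}\int w_r\,d\tilde Q\ge e^{-\tau}\int u_r\,d\tilde P\ge e^{-2\tau}\int u_r\,dP.$$
The claim follows from $\int\Gamma_r\,dP=\int u_r\,dP-\int w_r\,dQ$. ∎

The next lemma is a Poincaré inequality. Its constant depends on how close the potentials are to an affine function, and not on the shape of the cell.

**Lemma 2.4.** *Let $D\subset K_i$ be a convex body. Suppose that $|F-\ell|\le t$ and $|\tilde F-\ell|\le t$ on $D$ for some affine function $\ell$. Then for every $r\ge0$,*
$$\operatorname{Var}_D(u_r)\le2e^6\,t\,\mathbb E_D\Gamma_r.$$

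*Proof.* For $\lambda\in[0,1]$, let
$$\varphi_\lambda(x)=\max_z\{-\tfrac12\rho(x,z)^2-\psi(z)+\lambda w_r(z)\}.$$
Then $\varphi_0=\varphi$, and $\varphi_1=\varphi+u_r$ by (2.5). Choosing $z=T(x)$ shows that $\varphi_\lambda\ge\varphi+\lambda\,w_r\circ T$ almost everywhere. By (2.3), the function $A|\xi|^2+\varphi_\lambda(\xi)-\ell(\xi)$ is jointly convex in $(\xi,\lambda)$.

Let $\gamma$ be the probability measure on $D$ with density proportional to $e^{-(F-\ell)/t}$. Prékopa's theorem [30] states that a marginal of a log-concave function is log-concave. Hence
$$G(\lambda)=\log\mathbb E_\gamma e^{-(\varphi_\lambda-\varphi)/t}$$
is concave. As $G(0)=0$, for $0<\lambda\le1$ we have
$$G(1)\le G(\lambda)/\lambda\le\lambda^{-1}\log\mathbb E_\gamma e^{-\lambda\,w_r\circ T/t}.$$
Let $\lambda\downarrow0$ and write $V=u_r/t$, which takes values in $[0,2]$ on $D$. We obtain
$$\mathbb E_\gamma V+\log\mathbb E_\gamma e^{-V}\le t^{-1}\mathbb E_\gamma\Gamma_r.\tag{2.6}$$

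By Taylor's formula, the left side equals $\int_0^1(1-\lambda)\operatorname{Var}_{\gamma_\lambda}(V)\,d\lambda$, where $\gamma_\lambda\propto e^{-\lambda V}\gamma$. Relative to the uniform distribution on $D$, the density of $\gamma_\lambda$ is at least $e^{-4}$ and that of $\gamma$ is at most $e^2$. Thus (2.6) implies $\frac12e^{-4}\operatorname{Var}_D(V)\le e^2t^{-1}\mathbb E_D\Gamma_r$. ∎

The last lemma passes from potentials to maps. Related inequalities appear in [21] and in [16, Lemma 2.4].

**Lemma 2.5.** *Any two solutions satisfy $\int\rho(T,\tilde T)^2\,d\mu\le CM$. If they are $\tau$-close, then also $\int\rho(T,\tilde T)\,d\mu\le C\sqrt{\tau M}$.*

*Proof.* Fix a chart, a coordinate direction $\mathbf e$, and a chord $J$ of $K_i$ parallel to $\mathbf e$. Write $\partial$ for the derivative along $\mathbf e$. On $J$, the function $\partial u=\partial\tilde F-\partial F$ is bounded by $2L$ and has total variation at most $4L$. Integration by parts gives $\int_J(\partial u)^2\le8LM$. Fubini's theorem, (2.2) and (2.4) yield the first claim.

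For the second, we may assume $M>0$. Take $r=-M$, so that $u_r=u+M$, and write $\Gamma=\Gamma_{-M}$. Lemma 2.3 gives $\int\Gamma\,dP\le4\tau M$.

For almost every interior point $\xi$, put $z=T(\xi)$ and
$$\beta(\eta)=A|\eta|^2-\tfrac12\rho(\iota_i\eta,z)^2-\psi(z).$$
This convex function lies below $F$ and touches it at $\xi$, so its subgradient there is $\nabla F(\xi)$. By (2.5), $\tilde F+M\ge\beta+w_r(z)$. Since $w_r(z)=u(\xi)+M-\Gamma(\xi)$, it follows that
$$\tilde F(\eta)\ge\tilde F(\xi)+\nabla F(\xi)\cdot(\eta-\xi)-\Gamma(\xi)\qquad(\eta\in K_i).$$
If $\xi\pm\varepsilon\mathbf e\in K_i$, we substitute these two points for $\eta$ and use convexity of $\tilde F$ to get
$$|\partial u(\xi)|\le\Gamma(\xi)/\varepsilon+\partial\tilde F(\xi+\varepsilon\mathbf e)-\partial\tilde F(\xi-\varepsilon\mathbf e).$$
The last difference integrates along $J$ to at most $4L\varepsilon$. The points within $\varepsilon$ of the ends of $J$ contribute at most $4L\varepsilon$ to $\int_J|\partial u|$. Hence $\int|\nabla u|\,d\mu\le C(\tau M/\varepsilon+\varepsilon)$. Take $\varepsilon=\sqrt{\tau M}$ and apply (2.2). ∎

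## III. Metric Entropy of Optimal Transport

Suppose two potentials are close, to accuracy $t$, to the same piecewise affine function, and their marginals agree to relative accuracy $\tau$. We show that these two accuracies multiply once the cell averages are matched.

**Proposition 3.1.** *Let $t,\tau\in(0,1]$ and take two $\tau$-close solutions. Suppose each $K_i$ is a finite union of convex bodies with disjoint interiors, called cells, and that on every cell $D$:*

1. *$F$ and $\tilde F$ are uniformly within $t$ of a common affine function;*
2. *$|\mathbb E_D(\tilde\varphi-\varphi)|\le\tau t$.*

*Then*
$$\|\tilde\varphi-\varphi\|_\infty\le C\,\tau t\log\frac e{\tau t},$$
*where $C$ does not depend on the number or the shapes of the cells.*

*Proof.* The hypotheses are symmetric in the two solutions, so we may assume $M=\max u$. We may also assume $M\ge4\tau t$. Item 1 gives $M\le2$.

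**Step 1: an inequality at every high level.** On a cell $D$, the function $u+M$ is nonnegative and has mean at most $5M/4$. By Markov's inequality, $\{u>M/2\}$ occupies at most $5/6$ of $D$. For $r\ge M/2$, the Cauchy–Schwarz inequality therefore gives $(\mathbb E_Du_r)^2\le\frac56\mathbb E_Du_r^2$. By Lemma 2.4,
$$\mathbb E_Du_r^2\le6\operatorname{Var}_D(u_r)\le12e^6\,t\,\mathbb E_D\Gamma_r.$$
Multiply by the volume of $D$ and sum over all cells and charts. By (2.4) and Lemma 2.3,
$$\int u_r^2\,dP\le C_1\tau t\int u_r\,dP\qquad(r\ge M/2).\tag{3.1}$$

**Step 2: geometric decay.** Let $I(r)=\int u_r\,dP$ and $\delta=C_1\tau t/2$. Since $(y-\delta)_+\le y^2/(4\delta)$ for $y\ge0$, inequality (3.1) gives $I(r+\delta)\le I(r)/2$ for all $r\ge M/2$. Starting from $I(M/2)\le M/2$ and iterating $\lfloor M/(4\delta)\rfloor$ times, we obtain
$$I(3M/4)\le M\,2^{-M/(4\delta)}.\tag{3.2}$$

**Step 3: conclusion.** Since $u$ is $C$-Lipschitz, $u\ge7M/8$ on a ball of $\mathcal X$ of radius $cM$ around a maximum point. In both cases (E) and (R), this ball has $P$-measure at least $cM^d$. So $I(3M/4)\ge cM^{d+1}$. Comparison with (3.2) gives $M\le4\delta\log_2(CM^{-d})$. As $M\ge4\tau t$, the result follows. ∎

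**Theorem 3.2.** *Let $\nu$ be any Borel probability measure on $\mathcal Z$, and let $h\in(0,1/2]$. The solutions whose marginals satisfy item 1 of Assumption 2.1 can be divided into at most*
$$\exp\big(Ch^{-d}\log(1/h)\big)$$
*groups, such that any two solutions in one group satisfy*
$$\|\varphi-\tilde\varphi\|_\infty\le Ch^{\alpha+2}\log(1/h)\tag{3.3}$$
*and*
$$\int\rho(T,\tilde T)^q\,d\mu\le Ch^{\,q+\alpha\min(q,1)}\log(1/h),\qquad0<q\le2.\tag{3.4}$$
*The constant $C$ does not depend on $\nu$.*

*Proof.* Put $t=h^2$ and $\tau=h^\alpha$. We attach a record with three entries to each solution.

1. Partition the $\mathcal C^\alpha$ ball into sets of uniform diameter at most $\tau$, and record the sets containing $a$ and $b$. There are at most $\exp(Ch^{-d})$ possibilities.
2. For each chart, record a function $\max_j\ell_j$ from Lemma 2.2 within $t$ of $F$, with the $\ell_j$ distinct. There are at most $\exp(Ch^{-d}\log(1/h))$ possibilities. Those sets $\{\xi\in K_i:\ell_j(\xi)=\max_k\ell_k(\xi)\}$ that have nonempty interior form at most $Ch^{-d}$ convex cells tiling $K_i$.
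3. For each cell $D$, record $\lfloor\mathbb E_D\varphi/(\tau t)\rfloor$. Since $|\varphi|\le C$, there are at most $(C/(\tau t))^{Ch^{-d}}$ possibilities.

Group the solutions by their records. The number of groups is as claimed. Two solutions in one group satisfy the hypotheses of Proposition 3.1, which proves (3.3).

Lemma 2.5 then gives (3.4) for $q=2$ and $q=1$. For $1<q<2$, use Hölder's inequality in the form $\int\rho^q\le(\int\rho)^{2-q}(\int\rho^2)^{q-1}$. For $q<1$, use $\int\rho^q\le(\int\rho)^q$. ∎

**Remark on Theorem 3.2.** In terms of covering numbers, (3.3) says that for $\varepsilon\le1/2$ the potentials have a uniform $\varepsilon$-net whose cardinality has logarithm at most
$$C\varepsilon^{-d/(\alpha+2)}\log^{1+d/(\alpha+2)}(1/\varepsilon).$$
The net depends on $\nu$, but this bound does not. The dependence is necessary. If $\nu$ varies in case (E), all convex functions with gradients in $\mathcal Z$ occur, and their entropy has order $\varepsilon^{-d/2}$ [14].

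## IV. Sample Complexity of Transfer Learning

Define the effective smoothness
$$s=p+\alpha\min(p,1/2).$$

### A. Upper Bound

**Theorem 4.1.** *Under Assumption 2.1, for every $\nu$, every $f_S$ and every $m\ge2$,*
$$\mathcal R_m(\nu,f_S)\le C\big(m^{-\frac{2s}{2s+d}}\log m+m^{-\frac23}\big).$$

*Proof.* Choose one map $\tilde T$ from each group in Theorem 3.2, and let $\tilde g$ range over a uniform $\varepsilon$-net of admissible output maps. Let $\mathcal F$ be the finite set of all functions $\tilde g\circ f_S\circ\tilde T$. Let $\hat f$ minimize the empirical squared loss over $\mathcal F$.

For $f\in\mathcal F$, put $Z_f=(Y-f(X))^2-(Y-f_T(X))^2$. Then
$$|Z_f|\le4,\qquad\mathbb EZ_f=\|f-f_T\|^2_{L^2(P)},\qquad\mathbb EZ_f^2\le16\,\mathbb EZ_f.$$
By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$ the sample mean of every $Z_f$ differs from $\mathbb EZ_f$ by at most $\frac12\mathbb EZ_f+C(\log(2|\mathcal F|)+x)/m$. Comparing $\hat f$ with the best element of $\mathcal F$ and integrating in $x$ gives
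$$\mathbb E\|\hat f-f_T\|_{L^2(P)}^2\le\underbrace{3\min_{f\in\mathcal F}\|f-f_T\|_{L^2(P)}^2}_{(a)}+\underbrace{C\,\frac{\log(2|\mathcal F|)}m}_{(b)}.$$

**Term (a).** Take $\tilde T$ in the group of $T$, and $\tilde g$ within $\varepsilon$ of $g$. Then
$$|\tilde g\circ f_S\circ\tilde T-f_T|\le\varepsilon+2\rho(T,\tilde T)^p.$$
By (3.4) with $q=2p$, we get $(a)\le C(\varepsilon^2+h^{2s}\log(1/h))$.

**Term (b).** By construction, $(b)\le C(\varepsilon^{-1}+h^{-d}\log(1/h))/m$.

Take $\varepsilon=m^{-1/3}$ and $h=\frac12m^{-1/(2s+d)}$. ∎

### B. Lower Bound

We need explicit optimal maps. Consider at most countably many open balls $B_j=B(x_j,h_j)\subset\mathcal X$ with $\rho(x_i,x_j)\ge h_i+h_j$ for $i\ne j$. In case (R), their radii are below the injectivity radius. On $B_j$ we use the coordinates $x=\exp_{x_j}(h_j\xi)$, $|\xi|<1$.

A map is *radial* if it is the identity outside the balls and acts on $B_j$ as $\xi\mapsto\vartheta_j(|\xi|)\xi/|\xi|$, fixing the center. Here each *profile* $\vartheta_j:[0,1]\to[0,1]$ is nondecreasing and fixes $0$ and $1$.

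**Lemma 4.2.** *A radial map $T$ is optimal between any probability measure on $\mathcal X$ and its image.*

*Proof.* Let $e_j(x)=(h_j-\rho(x,x_j))_+$. The triangle inequality and the separation of the centers give $\sum_j|e_j(x)-e_j(z)|\le\rho(x,z)$. Hence
$$\rho(x,z)^2\ge\sum_j(e_j(x)-e_j(z))^2,$$
with equality when $z=T(x)$.

For each $j$, the quantity $e_j(Tx)$ is a nondecreasing function of $e_j(x)$. Monotone couplings are optimal on the line. So whenever $Z$ has the law of $T(X)$,
$$\mathbb E(e_j(X)-e_j(Z))^2\ge\mathbb E(e_j(X)-e_j(TX))^2.$$
Summing over $j$ proves the claim. ∎

**Theorem 4.3.** *For every $m\ge2$ there is a pair $(\nu,f_S)$ as in Assumption 2.1 such that*
$$\mathcal R_m(\nu,f_S)\ge c\big(m^{-\frac{2s}{2s+d}}+m^{-\frac23}\big).\tag{4.1}$$
*If $\alpha\ge s$, which holds whenever $\alpha\ge2p$, the same bound holds for $\mathcal R_m^\circ(\nu,f_S)$. Both statements hold for a single pair $(\nu,f_S)$ and all $m\ge2$ if the first term is divided by $\log^2m$.*

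*Proof.* We use labels $Y\in\{-1,1\}$ and Assouad's lemma [31, Ch. 2] in the following form. Let $f_\omega$, $\omega\in\{0,1\}^N$, be regression functions, and let $E_1,\dots,E_N$ be disjoint sets. Suppose that the restriction of $f_\omega$ to $E_j$ depends only on $\omega_j$, and that its two versions are at squared $L^2(\mu)$ distance $\Delta_j$. Suppose also that changing one coordinate of $\omega$ changes the law of one observation by at most $1/(4m)$ in squared Hellinger distance. Then the minimax squared risk is at least $c\sum_j\Delta_j$.

All regression functions below are bounded by $1/2$. For two laws with log-densities $a,a'$ and regression functions $f,f'$, the squared Hellinger distance is then at most
$$C\int\big((a-a')^2+(f-f')^2\big)\,d\mu.\tag{4.2}$$

**Step 1: the source task.** Fix a small ball $B_0$ of radius $h_0\le1$, and set $h=c_1m^{-1/(2s+d)}$ with $c_1$ small. Place $N\asymp h^{-d}$ further balls $B_1,\dots,B_N$ of radius $h$, all separated as above. Let $\delta=\kappa h^\alpha$, where the small constant $\kappa$ is fixed in Step 2, before $c_1$ is chosen.

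On $B_1,\dots,B_N$, define a profile $\theta$ and the pretrained model as follows.

- If $p\ge1/2$, let $\theta(r)=0$ for $r<1/2$ and $\theta(r)=r$ otherwise. Let $f_S=\frac14h^p(1-2|\xi|)_+$.
- If $p<1/2$, let $\theta(r)=r$. Let $f_S=\frac14(h\delta)^pS(|\xi|)$, where $S(r)=\min\{\operatorname{dist}(r/\delta,2\mathbb Z),(1-r)/\delta\}$.

On $B_0$, use the identity profile and $f_S=\frac14h_0^p(1-|\xi|)$. Elsewhere, set $f_S=0$. Let $\Theta$ be the resulting radial map, and put $\nu=\Theta_\#\mu$.

Each piece of $f_S$, extended by zero, has values in $[0,l^p]$ and Lipschitz constant at most $l^{p-1}$ for some $l>0$. It is therefore $p$-Hölder with constant $1$. So is $f_S$, which is the supremum of its pieces.

**Step 2: the input maps.** Fix a smooth function $\chi:[0,1]\to[0,1]$ supported in $[1/4,3/4]$ and equal to $1$ on $[1/3,2/3]$. Let $\Sigma_\omega$ be the radial map with profile $r+\delta\chi(r)$ on the balls with $\omega_j=1$, and the identity elsewhere. For small $\kappa$ it is a diffeomorphism. The map $T_\omega=\Theta\circ\Sigma_\omega$ is radial. By Lemma 4.2, it is the optimal map for each of the pairs
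$$\text{(A)}\quad\big((\Sigma_\omega^{-1})_\#\mu,\ \nu\big),\qquad\qquad\text{(B)}\quad\big(\mu,\ (T_\omega)_\#\mu\big).$$

We check that both pairs are admissible. In the coordinate $\xi$, the measure $\mu$ has density proportional to $J_j(h\xi)$, where the functions $J_j$ are uniformly smooth and bounded below. The maps $\Sigma_\omega^{\pm1}$ differ from the identity only on the annuli $1/4\le|\xi|\le3/4$, and they do so by $O(\delta)$ in $\mathcal C^{\lceil\alpha\rceil+1}$.

By the change of variables formula, the log-densities of $(\Sigma_\omega^{\pm1})_\#\mu$ relative to $\mu$ are supported in these annuli. Their $\xi$-derivatives of orders $0,\dots,\lceil\alpha\rceil$ are $O(\delta)$. After rescaling, their $\mathcal C^\alpha$ norms are $O(\delta h^{-\alpha})=O(\kappa)$. This handles (A), and also (B) when $p<1/2$.

When $p\ge1/2$, the map $\Theta$ collapses each half-radius ball to an atom. Outside these half-radius balls, the log-density of $(T_\omega)_\#\mu$ relative to $\nu$ is the one just bounded. At each atom it is the logarithm of a ratio of masses, which is $O(\delta)$. We obtain that value by adding an $O(\delta)$ multiple of a fixed smooth bump supported in $|\xi|<1/4$. The norm is again $O(\kappa)$. Fix $\kappa$ so that all these norms are at most $B$.

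**Step 3: separation.** Take $g$ to be the identity and $f_\omega=f_S\circ T_\omega$. On $B_j$, this function depends only on $\omega_j$.

If $p\ge1/2$, it equals $\frac14h^p\,\mathbf 1\{|\xi|<\frac12-\delta\omega_j\}$ there. Hence $\Delta_j\asymp h^{2p}\delta h^d$.

If $p<1/2$, then $S(r+\delta)=1-S(r)$ on $[1/3,2/3]$ for small $\delta$. There, the mean of $(1-2S)^2$ over each period is $1/3$. Hence $\Delta_j\asymp(h\delta)^{2p}h^d$.

In both cases, $\Delta_j\asymp h^{2s+d}$.

**Step 4: the first term.** By (4.2), the squared Hellinger distance between neighbors is at most
$$Ch^{2s+d}\ \text{ in family (B)},\qquad C(h^{2s+d}+h^{2\alpha+d})\ \text{ in family (A)}.\tag{4.3}$$
For small $c_1$ the first quantity is at most $1/(4m)$, and so is the second if $\alpha\ge s$. Assouad's lemma gives the lower bound $cNh^{2s+d}\ge cm^{-2s/(2s+d)}$. Family (A) has $Q=\nu$, so it bounds $\mathcal R_m^\circ$.

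**Step 5: the second term.** Now fix $P=\mu$, $Q=\nu$ and $T=\Theta$, and let $I=[h_0^p/8,h_0^p/6]$. For small $c_1$, the function $f_S\circ\Theta$ takes values in $I$ only on $B_0$. Its law has a density bounded above and below on $I$.

Divide $I$ into intervals of length $\varepsilon$. Let $g_\omega$ be the identity plus a tent function with slopes $\pm1$ on each interval with $\omega_j=1$. These output maps are admissible. There are $\asymp\varepsilon^{-1}$ coordinates, each with $\Delta_j\asymp\varepsilon^3$. Take $\varepsilon$ comparable to a small multiple of $m^{-1/3}$. Then (4.2) and Assouad's lemma give $\mathcal R_m^\circ\ge cm^{-2/3}$. This completes the proof of (4.1).

**Step 6: a single source.** In a coordinate cube away from $B_0$, choose disjoint slabs of width $\asymp k^{-2}$, for $k\ge k_0$. In the $k$-th slab, place $\asymp k^{-2}2^{kd}$ balls of radius $2^{-k}$. Define $\Theta$ and $f_S$ on all of them as in Step 1, using the radius of each ball for $h$. The resulting pair does not depend on $m$.

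Given $m$, perturb only the balls of one radius $2^{-k}\asymp c_1m^{-1/(2s+d)}$. Steps 2–5 apply with $N\ge ch^{-d}/\log^2m$. ∎

**Remark on Theorems 4.1 and 4.3.**

*Comparison with direct learning.* Up to logarithms, the number of target samples needed for $L^2$ error $\varepsilon$ has order
$$\begin{cases}\varepsilon^{-2-d/p}&\text{for direct learning},\\ \varepsilon^{-2-d/s}+\varepsilon^{-3}&\text{for transfer learning from the worst source}.\end{cases}$$
For $d\ge2$, transfer improves the exponent for every $\alpha>0$ and every source. For a Lipschitz pretrained model in high dimension, the $L^2$ error behaves like $m^{-(1+\alpha/2)/d}$. The corresponding expression in [3] is $m^{-(1+\alpha)/d}$. With an arbitrary source, exactly half of the smoothness of the data is retained.

*Sharpness of Theorem 3.2.* The Varshamov–Gilbert bound [31] selects $\exp(ch^{-d})$ of the maps $T_\omega$ such that, pairwise,
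$$\int\rho(T_\omega,T_{\omega'})^{2p}\,d\mu\ge\|f_\omega-f_{\omega'}\|_{L^2(\mu)}^2\ge ch^{2s}.$$
So the exponent in (3.4) is optimal for every $q=2p$. Taking $p=1$ and applying Lemma 2.5 shows that the exponent in (3.3) is optimal too.

*The role of labels.* Suppose $g$ is known to be the identity and $T$ is estimated from the inputs alone, as in [3]. In family (A), only the term $h^{2\alpha+d}$ of (4.3) then remains. Choosing $h\asymp m^{-1/(2\alpha+d)}$ shows that the worst-case squared error is at least $cm^{-2s/(2\alpha+d)}$. For $\alpha>s$, this is polynomially larger than $m^{-2s/(2s+d)}$. Attaining the latter rate requires using the labels to learn the input map.

*Scope.* A factor $\log m$ separates the two theorems. When $Q$ is known and $\alpha<s$, family (A) gives only $m^{-2s/(2\alpha+d)}$ for the first term, and we do not determine the exact rate of $\mathcal R_m^\circ$. The estimator searches over a net, and we make no claim about its computational cost.

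## References

[1] T. T. Cai and H. Wei, "Transfer learning for nonparametric classification: Minimax rate and adaptive classifier," *Ann. Statist.* 49, 2021.

[2] N. Tripuraneni, M. Jordan and C. Jin, "On the theory of transfer learning: The importance of task diversity," *NeurIPS*, 2020.

[3] H. Cao, X. Guo, W. Tang and G. Wang, "Sample complexity of transfer learning: An optimal transport approach," arXiv:2605.20545.

[4] T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman, "Plugin estimation of smooth optimal transport maps," *Ann. Statist.* 52, 2024.

[5] J. Kim, "The stability of Wasserstein shadow projection and its application to transfer learning," arXiv:2604.17711.

[6] L. Caffarelli, "Boundary regularity of maps with convex potentials II," *Ann. of Math.* 144, 1996.

[7] J.-C. Hütter and P. Rigollet, "Minimax estimation of smooth optimal transport maps," *Ann. Statist.* 49, 2021.

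[8] S. Balakrishnan and T. Manole, "Stability bounds for smooth optimal transport maps and their statistical implications," arXiv:2502.12326.

[9] L. Caffarelli, "The regularity of mappings with a convex potential," *J. Amer. Math. Soc.* 5, 1992.

[10] G. Loeper, "On the regularity of solutions of optimal transportation problems," *Acta Math.* 202, 2009.

[11] G. De Philippis and A. Figalli, "Partial regularity for optimal transport maps," *Publ. Math. IHÉS* 121, 2015.

[12] A.-A. Pooladian, V. Divol and J. Niles-Weed, "Minimax estimation of discontinuous optimal transport maps: The semi-discrete case," *ICML*, 2023.

[13] E. Cazelles, E. Pauwels and L. Portales, "Statistical estimation of Monge transport maps via Brenier potentials," arXiv:2604.22366.

[14] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.* 17, 1976.

[15] S. Hundrieser, T. Staudt and A. Munk, "Empirical optimal transport between different measures adapts to lower complexity," arXiv:2202.10434.

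[16] W. Ford, "Quantitative stability, coercivity and uniqueness of optimal transport plans," arXiv:2609.35574.

[17] S. Wang and X. Wang, "One-third Hölder stability of optimal transport maps from log-concave sources," arXiv:2611.05534.

[18] J. M. Melenk, "On n-widths for elliptic problems," *J. Math. Anal. Appl.* 247, 2000.

[19] A. Målqvist and D. Peterseim, "Localization of elliptic multiscale problems," *Math. Comp.* 83, 2014.

[20] D. Cordero-Erausquin and B. Klartag, "Moment measures," *J. Funct. Anal.* 268, 2015.

[21] A. Delalande and Q. Mérigot, "Quantitative stability of optimal transport maps under variations of the target measure," *Duke Math. J.* 172, 2023.

[22] O. Mischler and D. Trevisan, "Quantitative stability in optimal transport for general power costs," arXiv:2407.19337.

[23] J. Kitagawa, C. Letrouit and Q. Mérigot, "Stability of optimal transport maps on Riemannian manifolds," arXiv:2504.05412.

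[24] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.* 10, 1982.

[25] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.* 44, 1991.

[26] R. J. McCann, "Polar factorization of maps on Riemannian manifolds," *Geom. Funct. Anal.* 11, 2001.

[27] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[28] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk* 14, 1959.

[29] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory* 10, 1974.

[30] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)* 34, 1973.

[31] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
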